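# Model Selection with an Arbitrary Design: Bounds on the Minimax Threshold and Error Rate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study selection of the smallest true model in linear regression when at most $s$ coefficients are nonzero and each of these has absolute value at least $\kappa$. The design is arbitrary and may have more columns than rows. A number $\Lambda_s$ measures how many sub-models can come close to one mean vector. For i.i.d. $N(0,\sigma^2)$ errors, every rule has worst-case error probability above $1/4$ when $\kappa<\sigma\Lambda_s/3$. When $\Lambda_{2s}$ is finite, we construct a rule with error probability at most $\exp\{-d_s^2(\kappa^2/\sigma^2-c_0^2\Lambda_{2s}^2)/8\}$. Here $d_s$ is the least distance between sub-models and $c_0$ is an absolute constant. The rule uses $s$ and $\kappa$ but not the error law. The bound holds for errors with Gaussian concentration, including independent normal errors with unequal variances at most $\sigma^2$.

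This locates the minimax threshold for every design, up to an absolute constant and a doubling of $s$. It gives the exact error exponent when $\kappa/(\sigma\Lambda_{2s})\to\infty$. For i.i.d. normal errors with known variance, the doubling can be traded for a factor of order $\sqrt{\log(s\log p)}$. Criteria that penalize the residual sum of squares can miss the threshold by a factor of order $s^{1/4}$. Our rule is not computationally efficient.

*AMS Subject Classification:* 62J05, 62C20, 62F07.

*Key Words and Phrases:* Data perturbation, Error exponent, GIC, Linear regression, Minimax, Variable selection.

## 1 Introduction

Let the observations follow the regression model

$$y=X\beta+e, \tag{1.1}$$

with a known $n\times p$ matrix $X$. The smallest true model is the support of $\beta$, that is, the set of indices of its nonzero components.

Rao and Wu (1989) and Bai, Rao and Wu (1999) estimated this set with information criteria whose penalty is computed from the data. The second paper allows nonidentically distributed errors, and introduces a constant $\kappa$ expressing how large a coefficient must be to matter. It proves strong consistency, and leaves open the choice of a penalty giving the best rate for the probability of wrong determination. We take up the question behind that one: given $X$ and $\kappa$, how small can this probability be made by any rule?

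Much is known for special designs. Butucea et al. (2018) and Gao and Stoev (2020) found sharp boundaries in sequence models. Wainwright (2009) and Gao and Aragam (2025) treated random normal designs, the latter obtaining minimax rates over classes of covariance matrices. Shen et al. (2013) gave bounds in terms of a degree of separation. For a given correlated design, Guo, Zhu and Fan (2020) and Roy, Tewari and Zhu (2023) gave conditions for the success and failure of best subset selection. Zhang, Liu and Yang (2026) gave sufficient conditions for a criterion with a code-length penalty.

To our knowledge, these results do not determine what is possible, over all rules, for a given arbitrary design. Section 5 shows that the analysis of penalized least squares cannot do so. We prove that a counting bound of Fano's type is attainable for every design and every model size, up to an absolute constant and a doubling of the size.

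Several tools are borrowed. Selection by pairwise tests is developed in Birgé (2006) and, for convex hypotheses, in Goldenshluger, Juditsky and Nemirovski (2015). Perturbing or resampling the data to assess a selection appears in Breiman (1992) and Meinshausen and Bühlmann (2010). The Lipschitz property of smoothed decisions is used by Cohen, Rosenfeld and Kolter (2019) and Salman et al. (2019). The difficulty here is that a sub-model may have very many close rivals, although only a few are close to any one of its mean vectors. A union bound over pairwise tests is then too large.

Section 2 states the main bounds. Section 3 constructs the rule and proves the upper bound. Section 4 gives a bound without doubling and a strong consistency result. Section 5 examines penalized criteria, and Section 6 discusses limitations. Two lemmas are proved in the Appendix.

## 2 General Bounds for Model Selection

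Throughout, $|\cdot|$ is the Euclidean norm or the cardinality, and $\Phi$ is the standard normal distribution function. The vector $\eta$ is $N(0,I_n)$ and independent of everything else. For a set $M$ of indices, $X_M$ is the corresponding submatrix and $P_M$ is the projection onto its column space.

**ASSUMPTION 1.** $Ee=0$, and for every 1-Lipschitz function $f$ on $\mathbb R^n$ and every real $\lambda$,

$$E\exp\{\lambda(f(e)-Ef(e))\}\le \exp(\lambda^2\sigma^2/2).$$

We then say that $e$ has *level* $\sigma$. It follows that

$$P\{f(e)-Ef(e)\ge t\}\le \exp(-t^2/2\sigma^2),\qquad t>0. \tag{2.1}$$

By Gaussian concentration (Ledoux, 2001), the assumption holds if the $e_i$ are centered $\sigma$-Lipschitz functions of independent standard normal variables. The functions may vary with $i$. Conditioning on $e$ shows that $e+\tau\eta$ has level $\sqrt{\sigma^2+\tau^2}$.

For $s\ge1$, let $\Theta_s(\kappa)$ consist of all $\beta$ with at most $s$ nonzero components, each of absolute value at least $\kappa$. For $e\sim N(0,\sigma^2I_n)$, put

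$$R_s(\kappa)=\inf_{\hat M}\ \sup_{\beta\in\Theta_s(\kappa)}P\{\hat M\ne\operatorname{supp}\beta\},$$

where the infimum is over all rules, randomized or not.

The *size* of a sign vector $\nu\in\{-1,0,1\}^p$ is the cardinality of its support. Associate with $\nu$ the closed convex polyhedron

$$K_\nu=\{X\beta:\ \operatorname{sign}\beta=\nu,\ |\beta_j|\ge1\text{ whenever }\nu_j\neq0\}.$$

Let $d_s$ be the least distance between $K_\nu$ and $K_{\nu'}$, over sign vectors of size at most $s$ with different supports. Let $N_s(x,r)$ be the number of distinct supports among the $\nu$ of size at most $s$ with $\operatorname{dist}(x,K_\nu)\le r$. Define

$$\Lambda_s=\sup\Big\{\frac{\sqrt{\log N_s(x,r)}}{r}:\ x\in\mathbb R^n,\ r>0,\ N_s(x,r)\ge1\Big\}. \tag{2.2}$$

This is nondecreasing in $s$, and is finite exactly when $d_s>0$. In that case, taking $x$ midway between two closest points gives

$$\Lambda_sd_s\ge2\sqrt{\log2}>1. \tag{2.3}$$

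For example, if $X'X=nI$, then $d_s=\sqrt n$ and $\Lambda_s$ is of order $\sqrt{\log(p+1)/n}$.

**THEOREM 2.1.** *For every $X$ and $s$, $R_s(\kappa)\ge\Phi(-\kappa d_s/2\sigma)$. If $\kappa<\sigma\Lambda_s/3$, then $R_s(\kappa)>1/4$.*

PROOF. The first bound is the minimax error for testing two normal means at distance $\kappa d_s$. For the second, choose $x$ and $r$ with $N=N_s(x,r)\ge2$ and $\kappa r/\sigma\le\frac13\sqrt{\log N}$. Then $N$ members of $\Theta_s(\kappa)$ with distinct supports have means within $\kappa r$ of $\kappa x$. By Lemma A.1, any rule succeeds at one of them with probability at most $N^{-4/9}\le2^{-4/9}<3/4$. ∎

That argument is standard. The main result is the following converse, in which $c_0=4\times10^5$.

**THEOREM 2.2.** *Let $X$ be any matrix with $\Lambda_{2s}<\infty$. There is a rule $\hat M$, depending only on $X$, $s$, $\kappa$ and $y$, such that under Assumption 1, for all $\beta\in\Theta_s(\kappa)$,*

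$$P\{\hat M\ne\operatorname{supp}\beta\}\le\exp\Big\{-\frac{d_s^2}{8}\Big(\frac{\kappa^2}{\sigma^2}-c_0^2\Lambda_{2s}^2\Big)\Big\}. \tag{2.4}$$

The proof is in Section 3. Define the minimax threshold by $\kappa_s^*=\inf\{\kappa:R_s(\kappa)\le1/4\}$. The two theorems and (2.3) give the following.

**COROLLARY 2.1.** *For every $X$ and $s$,*

$$\tfrac13\sigma\Lambda_s\le\kappa_s^*\le2c_0\sigma\Lambda_{2s}\le6c_0\kappa_{2s}^*.$$

*Along any sequence of problems with $\kappa/(\sigma\Lambda_{2s})\to\infty$,*

$$-\log R_s(\kappa)=(1+o(1))\,\frac{\kappa^2d_s^2}{8\sigma^2},$$

*and the rule of Theorem 2.2 attains this exponent.*

No growth condition on $n$, $p$ or $s$ is imposed. The exponent involves $d_s$, with no doubling.

## 3 A Data-Oriented Selection Rule

Write $\Lambda=\Lambda_{2s}$. Lemma 3.2 below shows that $X_U$ has full column rank whenever $|U|\le2s$. For a measurable $\varphi:\mathbb R^n\to[0,1]$, define the *perturbation score*

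$$g_\tau[\varphi](y)=\Phi^{-1}\big(E_\eta\,\varphi(y+\tau\eta)\big).$$

The rule is built in three steps, each of which uses the preceding one. Ties are broken by a fixed order.

**Step 1. Signs within a set $U$ of full rank.** If $U$ is empty, return the zero vector. Otherwise number its elements $1,\dots,q$. Let $a_j'$ be the $j$th row of $(X_U'X_U)^{-1}X_U'$, and put $a_0=0$. Set

$$D=\max_j|a_j|,\qquad \varepsilon_m=4^{-m}D,\qquad z_j=2a_j'y/\kappa .$$

Let $L$ be the least positive integer with $16^L\ge\log(q+1)$. Starting from $v_L\equiv0$, define for $m=L-1,\dots,0$ and $0\le j\le q$

$$v_m(j)=\max\Big\{4v_{m+1}(j),\ \max_{l<j,\ |a_j-a_l|\le\varepsilon_m}\big[1-\max\{4v_{m+1}(l),|z_j-z_l|\}\big]\Big\}. \tag{3.1}$$

An empty maximum is omitted. Assign signs in the order $j=0,1,\dots,q$:

- If $v_0(j)=0$, give $j$ the sign of $z_j$. In particular, index $0$ has sign $0$.
- Otherwise take the largest $m$ with $v_m(j)>0$. Some $l<j$ then has $|a_j-a_l|\le\varepsilon_m$, $v_{m+1}(l)<1/4$ and $|z_j-z_l|<1$. Give $j$ the sign of the least such $l$.

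Variables outside $U$ receive sign $0$. Thus an estimated coefficient is compared with a neighbor that has nearly the same estimation error.

**Step 2. Comparison of sub-models.** Let $|M|\le s$. Call a nonzero sign vector $f$ an *addition* to $M$ if it has size at most $s$ and its support is disjoint from $M$. Write the point of least norm in $(I-P_M)K_f$ as $\delta(M,f)\,u(M,f)$, with $|u(M,f)|=1$. Its norm is positive by Lemma 3.3. Convexity gives

$$u(M,f)'x\ge\delta(M,f)\quad\text{for }x\in K_f,\qquad u(M,f)'X_M=0. \tag{3.2}$$

Put $\delta(M,0)=0$. Say that $M$ is *adequate* at $y$ if $u(M,f)'y<\kappa\delta(M,f)/2$ for every addition $f$.

For $|U|\le 2s$ and $\nu$ of size at most $s$ supported in $U$, let $\varphi_{U,\nu}(y)$ indicate that Step 1 on $U$ returns $\nu$ and that $\operatorname{supp}\nu$ is adequate at $y$. Clearly

$$\sum_\nu\varphi_{U,\nu}\le1\quad\text{for each }U. \tag{3.3}$$

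Now take $\nu,\nu'$ of size at most $s$ with different supports $M,M'$. Let $f'$ be the part of $\nu'$ outside $M$, and $f$ the part of $\nu$ outside $M'$. Put

$$\delta=\max\{\delta(M,f'),\delta(M',f)\}.$$

The *defender* is $\nu$ if the first term is the larger, and $\nu'$ if the second is. With $\tau_0=\kappa/(15000\Lambda)$, the defender wins if

$$g_{\tau_0}[\varphi_{M\cup M',\,\mathrm{defender}}](y)\ge-2500\Lambda\delta, \tag{3.4}$$

and loses otherwise.

If some $\nu$ beats every sign vector with a different support, apply Step 1 to its support and return the result. There is at most one such support. If there is none, return zero.

**Step 3. Final choice from a short list.** Let $\varphi_\nu$ indicate that Step 2 returns $\nu$, and put $\tau=\kappa/(62500\Lambda)$. List all $\nu$ of size at most $s$ with

$$g_\tau[\varphi_\nu](y)\ge-\kappa d_s/\tau. \tag{3.5}$$

For each pair with different supports, fix a closest pair of points in $\kappa K_\nu$ and $\kappa K_{\nu'}$, and prefer the sign vector whose point is nearer to $y$. Let $\hat M$ be the support of a listed vector that is preferred to all listed vectors with other supports. If there is none, put $\hat M=\emptyset$.

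Five lemmas lead to Theorem 2.2. The first uses

$$\Gamma_U=\max_{J\subset\{0,\dots,q\},\ |J|\ge2}\ \sqrt{\log|J|}\ \min_{j\ne l\in J}|a_j-a_l|,$$

the quantity in Sudakov's minoration (see Talagrand, 2014). Note that $\Gamma_U\ge D\sqrt{\log2}$.

**LEMMA 3.1.** *Let $X_U$ have full column rank, and let $\beta$ be supported in $U$ with nonzero components of absolute value at least $\kappa$. If $e$ has level $\sigma$ and $\kappa\ge200\sigma\Gamma_U$, then Step 1 returns $\operatorname{sign}\beta$ with probability at least $0.99$.*

PROOF. Write $z_j=\gamma_j+\xi_j$, where $\gamma_j=2\beta_j/\kappa$ and $\gamma_0=0$. Each $\gamma_j$ is zero or has absolute value at least 2. Put

$$h_m=\Gamma_U^2/\varepsilon_m^2\ge16^m\log2,\qquad A_m=\{j:v_m(j)<1/4\}.$$

By (3.1), $A_m\subset A_{m+1}$. By downward induction, $v_m(j)$ and $4v_{m+1}(j)$ are $(2\varepsilon_m/\kappa)$-Lipschitz functions of $e$. We show that, apart from indices whose sign is evident, $A_m$ lies in a small nonrandom set.

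*The nonrandom sets.* A maximal set of indices whose $a_j$ are more than $\varepsilon_m/2$ apart has at most $e^{4h_m}$ elements. Hence the indices can be split into at most $e^{4h_m}$ cells of diameter at most $\varepsilon_m$. Also split $[-4^{m+1},4^{m+1}]$ into $4^{m+2}$ intervals of length $1/2$.

Put $Q_L=\{0,\dots,q\}$ and, recursively,

$$B_m=\{j\in Q_{m+1}:\ E[4v_{m+1}(j)]\le1/2,\ |\gamma_j|\le4^{m+1}\}.$$

Classify the members of $B_m$ by their cell and by the interval containing $\gamma_j$. Let $Q_m$ consist of the least index in each nonempty class. For $m<L-1$,

$$\log|Q_{m+1}|\le(m+3)\log4+64h_m\le70h_m.$$

The final bound also holds for $m=L-1$, by the choice of $L$.

*The good event.* Consider the following conditions, for all $m<L$ and $j,l\in Q_{m+1}$:

- (a) $|4v_{m+1}(j)-E[4v_{m+1}(j)]|\le1/4$;
- (b) $|\xi_j-\xi_l|\le1/4$ whenever $|a_j-a_l|\le\varepsilon_m$;
- (c) $4^{-m}|\xi_j|\le1/4$.

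For given $m$ there are at most $2|Q_{m+1}|^2$ conditions, each on a centered $(2\varepsilon_m/\kappa)$-Lipschitz function. By (2.1), one of them fails with probability at most

$$4|Q_{m+1}|^2\exp\{-\kappa^2/(128\sigma^2\varepsilon_m^2)\}\le e^{142h_m-312h_m}\le2^{-170\cdot16^m}.$$

These bounds sum to less than $0.01$. Assume from now on that all the conditions hold.

*Claim.* For $0\le m\le L$,

$$j\in A_m\setminus Q_m\quad\Longrightarrow\quad|z_j|\ge3\cdot4^m\ \text{ and }\ \gamma_jz_j>0. \tag{3.6}$$

This is vacuous for $m=L$. Let $m<L$ and $j\in A_m$. If $j\notin Q_{m+1}$, use the claim for $m+1$. If $j\in Q_{m+1}$ and $|\gamma_j|>4^{m+1}$, use (c).

In the remaining case, $4v_{m+1}(j)<1/4$ and (a) give $j\in B_m$. Suppose that some $l<j$ lies in the same class. Then $|a_j-a_l|\le\varepsilon_m$. Also $4v_{m+1}(l)\le3/4$ by (a), and $|z_j-z_l|\le3/4$ by (b). Thus $v_m(j)\ge1/4$, a contradiction. So $j\in Q_m$, and the claim follows.

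*Correctness of the signs.* Suppose that $j\ne0$ and $v_0(j)=0$. Taking $l=0$ in (3.1) gives $|z_j|\ge1$. Since $j\in A_1$, either (c) or (3.6) shows that $z_j$ and $\gamma_j$ have the same sign.

Suppose instead that $j$ takes its sign from $l$ at stage $m$. Both lie in $A_{m+1}$, and $|z_j-z_l|<1$. If both lie in $Q_{m+1}$, then (b) gives $|\gamma_j-\gamma_l|<5/4$, so their true signs agree. Otherwise (3.6) shows that $z_j$ and $z_l$ have a common sign and exceed $11\cdot4^m$ in absolute value. By (c) or (3.6), $\gamma_j$ and $\gamma_l$ both have that sign. Induction on $j$ finishes the proof. ∎

**LEMMA 3.2.** *If $\Lambda_k<\infty$ and $1\le|U|\le k$, then $X_U$ has full column rank and $\Gamma_U\le12\Lambda_k$.*

PROOF. Fix $j\in U$. Let $b$ have $b_j=0$ and sufficiently large positive entries on the rest of $U$. If $X_Uc=0$ with $c_j=1$, then $b$ and $b+c$ have different supports and the same mean, contrary to $d_k>0$. So $X_U$ has full rank.

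A vector $x$ in its column space has coefficients $a_l'x$. The coefficients of $X_Ub$ and $X_Ub+a_j/|a_j|^2$ therefore show that $d_k\le1/|a_j|$. By (2.3), $D\le\Lambda_k$.

Let $J$ attain $\Gamma_U$, with $N=|J|$ and least distance $\varepsilon$. If $N<2^{40}$, then $\Gamma_U\le2D\sqrt{40\log2}\le12\Lambda_k$. Assume that $N\ge2^{40}$.

A maximal subset of $J$ with distances exceeding $2\varepsilon$ has at most $\exp(\Gamma_U^2/4\varepsilon^2)=N^{1/4}$ elements. So for some $i$, at least $N^{3/4}$ members $j$ of $J$ satisfy $|a_j-a_i|\le2\varepsilon$. For these, let $c_j$ be the projection of $a_j$ onto the orthogonal complement of $a_i$. Then $|c_j|\le2\varepsilon$.

Classify these indices by the component of $a_j-a_i$ along $a_i$ (zero if $a_i=0$), using 8 intervals of length $\varepsilon/2$. Classify them also by $|c_j|^2$, using 16 intervals of length $\varepsilon^2/4$. After index $0$ is removed, some class $J'$ has at least $N^{3/4}/128-1\ge N^{1/2}$ members. For distinct $j,l\in J'$ we have $|c_l-c_j|^2\ge3\varepsilon^2/4$, and so

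$$c_l'(c_l-c_j)=\tfrac12\big(|c_l-c_j|^2+|c_l|^2-|c_j|^2\big)\ge\varepsilon^2/4.$$

Put $\lambda=4/\varepsilon^2$. Now let $b_l=\lambda|c_l|^2$ on $J'$, and let $b_l$ be sufficiently large on $U\setminus J'$. For $j,l\in J'$, the $l$th coefficient of $X_Ub-\lambda c_j$ is $\lambda c_l'(c_l-c_j)$. Thus its $j$th coefficient is zero, and all its other coefficients are at least 1.

These vectors have distinct supports and lie within $8/\varepsilon$ of $X_Ub$. Hence $\Lambda_k\ge(\varepsilon/8)\sqrt{\frac12\log N}\ge\Gamma_U/12$. ∎

**LEMMA 3.3.** *(i) If $\Lambda_k<\infty$, then for all $x$ and $r$, at most $\exp\{(2500\Lambda_kr)^2\}$ sign vectors of size at most $k$ satisfy $\operatorname{dist}(x,K_\nu)\le r$.*

*(ii) Put $\psi(\delta)=\exp\{-(5000\Lambda\delta)^2\}$. If $|M|\le s$, every addition $f$ has $\delta(M,f)\ge1/\Lambda$, and*

$$\sum_f\psi(\delta(M,f))\le0.1. \tag{3.7}$$

PROOF. (i) There are at most $\exp(\Lambda_k^2r^2)$ supports. Suppose that $N\ge2$ of the sign vectors share a support $U$. By Lemmas 3.1 and 3.2, Step 1 with $\kappa=1$ identifies each with probability at least $0.99$, under normal errors of standard deviation $1/(2400\Lambda_k)$. Lemma A.1 gives

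$$0.97\log N\le\log(0.99^2N)\le(2400\Lambda_kr)^2.$$

Since $1+2400^2/0.97<2500^2$, part (i) follows.

(ii) Choose $x_f\in K_f$ with $|(I-P_M)x_f|=\delta(M,f)$. Let $x=X_Mb$, where $b$ has sufficiently large positive entries, and let $1_M$ be the indicator vector of $M$. Then

$$x\in K_{1_M},\qquad x+(I-P_M)x_f\in K_{1_M+f}\quad\text{for every }f.$$

All these sign vectors have size at most $2s$. So $\delta(M,f)\ge d_{2s}\ge1/\Lambda$. By (i), the $i$th smallest $\delta(M,f)$ is at least $\sqrt{\log(1+i)}/(2500\Lambda)$. The sum in (3.7) is therefore at most $\sum_{i\ge1}(1+i)^{-4}<0.1$. ∎

**LEMMA 3.4.** *If $\beta\in\Theta_s(\kappa)$ and $e$ has level $\sigma\le\kappa/(60000\Lambda)$, then Step 2 returns $\operatorname{sign}\beta$ with probability at least $3/4$.*

PROOF. Let $\nu=\operatorname{sign}\beta$, with support $M$. Since $\tau_0\ge4\sigma$, the error $e+\tau_0\eta$ has level $\tau_0\sqrt{17/16}$. For a unit vector $u$, (2.1) gives

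$$P\{u'(e+\tau_0\eta)\ge\kappa\delta/2\}\le\exp\{-\kappa^2\delta^2/(9\tau_0^2)\}=\psi(\delta). \tag{3.8}$$

Group the rivals $\nu'$ by their part $f'$ outside $M$. Within a group, $U=M\cup M'=M\cup\operatorname{supp}f'$ is fixed. A group may be very large, but its size will not enter the bound. We apply Lemma A.2 with $t=2500\Lambda\delta\ge4$, for which

$$\exp(-t^2\tau_0^2/4\sigma^2)\le e^{-4t^2}=\psi(\delta).$$

*Case 1. The true vector defends.* Then $f'\ne0$ and $\delta=\delta(M,f')$. So (3.4) is one and the same event for all such rivals in the group.

By (3.2), (3.7) and (3.8), $M$ is adequate at $y+\tau_0\eta$ with probability at least $0.9$. By Lemmas 3.1 and 3.2, Step 1 on $U$ is correct there with probability at least $0.99$. Hence $E\varphi_{U,\nu}(y+\tau_0\eta)\ge3/4$. By Lemma A.2(a), $\nu$ loses with probability at most $\psi(\delta(M,f'))$. The sum over groups is at most $0.1$.

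*Case 2. The rival defends.* Then $f\neq0$ and $\delta=\delta(M',f)\ge\max\{\delta(M,f'),1/\Lambda\}$. By (3.2), $u(M',f)'X\beta\ge\kappa\delta$. The adequacy requirement and (3.8) therefore give

$$\pi_{\nu'}:=E\varphi_{U,\nu'}(y+\tau_0\eta)\le\psi(\delta).$$

By Lemma A.2(b), this rival wins with probability at most $\pi_{\nu'}\psi(\delta)$. By (3.3), the $\pi_{\nu'}$ in a group sum to at most 1. A group with $f'\ne0$ thus contributes at most $\psi(\delta(M,f'))$, and the group with $f'=0$ at most $\psi(1/\Lambda)$. The total is less than $0.11$.

The final application of Step 1, on $M$, fails with probability at most $0.01$. The three bounds sum to less than $1/4$. ∎

**LEMMA 3.5.** *Let $\beta\in\Theta_s(\kappa)$ and let $e$ have level $\sigma$. Carry out Step 3 with any $\tau$ satisfying $4\sigma\le\tau\le\kappa d_s/4$, and any measurable $\varphi_\nu\ge0$ with $\sum_\nu\varphi_\nu\le1$. If $E\varphi_{\operatorname{sign}\beta}(y+\tau\eta)\ge3/4$, then*

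$$P\{\hat M\ne\operatorname{supp}\beta\}\le\exp\Big\{-\frac{\kappa^2d_s^2}{8}\Big(\frac1{\sigma^2}-\frac{36}{\tau^2}\Big)\Big\}.$$

PROOF. Put $t=\kappa d_s/\tau\ge4$, $\alpha=\exp(-\kappa^2d_s^2/8\sigma^2)$ and $\pi_\nu=E\varphi_\nu(y+\tau\eta)$. Then $\sum_\nu\pi_\nu\le1$.

By Lemma A.2(a), the true vector is missing from the list with probability at most $\alpha^2$. By Lemma A.2(b), the probability that any $\nu$ with $\pi_\nu\le e^{-4t^2}$ is listed is also at most $\alpha^2$.

The remaining vectors form a nonrandom set with at most $e^{4t^2}$ members. Take one with a wrong support. By convexity, $X\beta$ lies on the correct side of the hyperplane bisecting the chosen closest pair, at distance at least $\kappa d_s/2$. By (2.1), this rival is preferred with probability at most $\alpha$.

The error probability is thus at most $(2+e^{4t^2})\alpha\le e^{9t^2/2}\alpha$, as asserted. ∎

PROOF OF THEOREM 2.2. The bound is trivial unless $\kappa>c_0\sigma\Lambda$. In that case $\tau=\kappa/(62500\Lambda)>6\sigma$, and $\tau\le\kappa d_s/4$ by (2.3). The error $e+\tau\eta$ has level

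$$\sqrt{\sigma^2+\tau^2}\le\kappa/(60000\Lambda).$$

Lemma 3.4, applied to $y+\tau\eta$, supplies the hypothesis of Lemma 3.5. Since $6\cdot62500<c_0$, (2.4) follows. ∎

## 4 Extensions of the Bounds

For some designs $\Lambda_{2s}$ is much larger than $\Lambda_s$, or infinite. A different argument then gives a bound at the original model size. It follows the posterior as the noise decreases, as in stochastic localization (see El Alaoui and Montanari, 2022). The resulting rule is nonconstructive and may depend on $\sigma$.

**THEOREM 4.1.** *Let $e\sim N(0,\sigma^2I_n)$ and $\Lambda_s<\infty$, and put $\ell=\log\{10s\log(2p+1)\}$. Then*

$$R_s(\kappa)\le\exp\Big\{-\frac{d_s^2}{8}\Big(\frac{\kappa^2}{\sigma^2}-c_0^2\,\ell\,\Lambda_s^2\Big)\Big\}.$$

*Consequently, $\frac13\sigma\Lambda_s\le\kappa_s^*\le2c_0\sigma\min\{\Lambda_{2s},\sqrt\ell\,\Lambda_s\}$.*

PROOF. Put $B=2500\Lambda_s$. Take any finitely supported prior on pairs $(\nu,\mu)$, with $\nu$ of size at most $s$ and $\mu\in K_\nu$. Let $Y_t=\sqrt t\,\mu+\eta$, and let $H(t)$ be the conditional entropy of $\nu$ given $Y_t$. Write $w_\nu$ for the posterior probabilities, and put

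$$m_\nu=E(\mu\mid Y_t,\nu),\qquad \bar m=E(\mu\mid Y_t).$$

Guo, Shamai and Verdú (2005) proved that the mutual information satisfies $\frac{d}{dt}I(\mu;Y_t)=\frac12E|\mu-\bar m|^2$. Subtracting the same identity conditional on $\nu$ gives

$$H'(t)=-\tfrac12E\sum_\nu w_\nu|m_\nu-\bar m|^2. \tag{4.1}$$

By convexity, $m_\nu\in K_\nu$. Number the sign vectors of positive probability so that $r_i=|m_i-\bar m|$ is nondecreasing. Lemma 3.3(i) gives $\log i\le B^2r_i^2$. Comparing $w$ with the distribution proportional to $i^{-4}$, we obtain

$$-\sum_iw_i\log w_i\le0.08+4\sum_iw_i\log i\le0.08+4B^2\sum_iw_ir_i^2.$$

With (4.1), this says that $H\le0.08-8B^2H'$. Since $H(0)\le s\log(2p+1)$,

$$H(t)\le0.08+e^{-t/(8B^2)}s\log(2p+1)\le0.18\qquad\text{for }t\ge8B^2\ell.$$

The Bayes error is $E(1-\max_\nu w_\nu)\le E(-\log\max_\nu w_\nu)\le H(t)$.

Randomized rules form a convex, weak-star compact set on which each risk is affine and continuous. The minimax theorem (Fan, 1953) therefore equates the minimax risk with the supremum of these Bayes errors. So for each $t\ge8B^2\ell$, one rule identifies $\nu$ from $Y_t$ with probability at least $3/4$, for all $\nu$ and all $\mu\in K_\nu$.

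Put $\tau=\kappa/(4B\sqrt\ell)$. Then $\tau\le\kappa d_s/4$ and $36\kappa^2/\tau^2=60000^2\ell\Lambda_s^2$. If $\tau<6\sigma$, the bound is trivial. Otherwise $(y+\tau\eta)/\sqrt{\sigma^2+\tau^2}$ is distributed as $Y_t$, with $\mu=X\beta/\kappa$ and $t=\kappa^2/(\sigma^2+\tau^2)\ge8B^2\ell$. Lemma 3.5 gives the bound on $R_s$. The last assertion follows from (2.3) and Corollary 2.1. ∎

Now let the design, $p$, $s$ and $\kappa$ depend on $n$. Theorem 2.2 and the Borel–Cantelli lemma give strong consistency.

**COROLLARY 4.1.** *Suppose that for all large $n$, Assumption 1 holds, $\beta\in\Theta_s(\kappa)$ and $\kappa\ge2c_0\sigma\Lambda_{2s}$. If $\sum_n\exp\{-3\kappa^2d_s^2/(32\sigma^2)\}<\infty$, then almost surely the rule of Section 3 selects the smallest true model for all large $n$.*

## 5 Comparison with Penalized Criteria

Let $S_M=|(I-P_M)y|^2$. Consider any criterion that minimizes $h(S_M)+C(M)$ over a collection containing all sub-models of size $s$, with $h$ strictly increasing. The penalty $C(M)$ may be any nonrandom function of $M$, or any function of the data and $|M|$. This covers the three criteria of Bai, Rao and Wu (1999), minimized over subsets, with every fixed or data-oriented $C_n$.

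**THEOREM 5.1.** *Let $e\sim N(0,\sigma^2I_n)$. For every sufficiently large $s$ there is a design with $p=2s$ and $\kappa_s^*\le200\sigma$ on which each such criterion has error probability above $1/4$ at some $\beta\in\Theta_s(\sigma s^{1/4})$.*

PROOF. Let $\mathbf 1$ be the $p$-vector of ones. Take $X$ symmetric, with eigenvalue $(p+\varepsilon^2)^{-1/2}$ on $\mathbf 1$ and $1/\varepsilon$ on its orthogonal complement. Zero rows may be appended if $n>p$ is wanted.

Then $(X'X)^{-1}=\mathbf 1\mathbf 1'+\varepsilon^2I$. For the full set $U$, we have $|a_j|^2=1+\varepsilon^2$ and $|a_j-a_l|^2=2\varepsilon^2$ for distinct $j,l\ge1$. So $\Gamma_U\le1$ when $\varepsilon$ is small, and Lemma 3.1 gives $\kappa_s^*\le200\sigma$.

Split the indices into halves $M$ and $M'$, labeled so that $C(M)\ge C(M')$. Let $\beta=\kappa1_M$ with $\kappa=\sigma s^{1/4}$. The criterion fails whenever $S_{M'}<S_M$.

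Put $u=(1_M-1_{M'})/\sqrt p$ and $v=\mathbf 1/\sqrt p$. Then $X1_M=Au+Bv$ and $X1_{M'}=-Au+Bv$, where $A\to\infty$ and $B\to1/2$ as $\varepsilon\to0$. The column space of $X_M$ is the orthogonal sum of the line through $X1_M$ and the space of vectors supported on $M$ with sum zero. The same holds for $M'$. Hence

$$S_{M'}-S_M=\sigma^2(W-W')+\frac{4AB}{A^2+B^2}(\kappa A+\sigma Z_1)(\kappa B+\sigma Z_2),$$

where $W,W'\sim\chi^2_{s-1}$ and $Z_1,Z_2\sim N(0,1)$ are independent.

As $\varepsilon\to0$, the last term tends to $\kappa^2+2\kappa\sigma Z_2$. The resulting limit of $(S_{M'}-S_M)/(2\sigma^2\sqrt s)$ converges in law to $N(1/2,1)$ as $s\to\infty$. Since $\Phi(-1/2)>0.3$, it suffices to take $s$ large and then $\varepsilon$ small. ∎

## 6 Discussions and Conclusions

Two features of the design govern model selection. The number of sub-models near a single mean vector fixes the coefficient size at which selection becomes reliable, within the factors stated above. Well beyond that size, the closest pair of sub-models fixes the error exponent. By Theorem 5.1, no choice of $C_n$ makes an all-subsets information criterion attain these limits on every design.

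The results have three limitations. First, we have not proved that $\kappa_s^*$ is at most an absolute multiple of $\sigma\Lambda_s$. This follows when $\Lambda_{2s}/\Lambda_s$ is bounded, in particular when $s=p$. In general a factor $\min\{\Lambda_{2s}/\Lambda_s,\sqrt\ell\}$ remains. Second, Assumption 1 allows nonidentically distributed errors, but it is stronger than the third-moment bound of Bai, Rao and Wu. Third, the constants are large and the rule examines all pairs of sub-models. It shows what is statistically attainable and is not proposed for routine computation.

## 7 Appendix. Preliminary Lemmas

**LEMMA A.1.** *Let $x_1,\dots,x_N$ lie within distance $r$ of $x_0$, and let $E_i$ denote expectation under $N(x_i,\sigma^2I)$. If $\varphi_i\ge0$ and $\sum_{i=1}^N\varphi_i\le1$, then*

$$\min_{1\le i\le N}E_i\varphi_i\le\big(e^{r^2/\sigma^2}/N\big)^{1/2}.$$

PROOF. Some $i$ has $E_0\varphi_i^2\le E_0\varphi_i\le1/N$. The corresponding likelihood ratio has second moment at most $e^{r^2/\sigma^2}$ under $E_0$. Apply the Cauchy–Schwarz inequality. ∎

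**LEMMA A.2.** *Let $y=\mu+e$, where $e$ has level $\sigma$. Let $\tau\ge4\sigma$ and $t\ge4$. For measurable $\varphi:\mathbb R^n\to[0,1]$, put $g=g_\tau[\varphi](y)$ and $\pi=E\varphi(y+\tau\eta)$.*

*(a) If $\pi\ge3/4$, then $P\{g<-t\}\le\exp(-t^2\tau^2/4\sigma^2)$.*

*(b) If $\pi\le e^{-4t^2}$, then $P\{g\ge-t\}\le\pi\exp(-t^2\tau^2/4\sigma^2)$.*

PROOF. The assertions are trivial if $\varphi$ equals 0 almost everywhere or 1 almost everywhere. Otherwise $g$ is finite.

By the Neyman–Pearson lemma, a test of size $\alpha$ at $N(y,\tau^2I)$ has power at most $\Phi(\Phi^{-1}(\alpha)+|y-y'|/\tau)$ at $N(y',\tau^2I)$. So $g$ is $(1/\tau)$-Lipschitz in $y$. Put $m=Eg$ and $k=\tau^2/\sigma^2\ge16$. By (2.1), each tail of $g-m$ beyond $x$ has probability at most $e^{-kx^2/2}$. Taking $x=1$ and using $\pi=E\Phi(g)$, we get

$$\pi\ge\tfrac12\Phi(m-1),\qquad1-\pi\ge\tfrac12\Phi(-m-1). \tag{A.1}$$

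(a) Here (A.1) gives $m\ge-1$. Thus $P\{g<-t\}\le e^{-k(t-1)^2/2}\le e^{-kt^2/4}$.

(b) Write $\pi=e^{-x^2}$, so that $x\ge2t\ge8$. For such $x$,

$$\Phi(-x-1)\ge\tfrac13e^{-(x+2)^2/2}>2e^{-x^2}.$$

Hence (A.1) gives $m<-x$. Since $t\le x/2$,

$$P\{g\ge-t\}\le e^{-kx^2/8}\le e^{-x^2}e^{-kx^2/16}\le\pi e^{-kt^2/4}.\qquad∎$$

## References

[1] Bai, Z. D., Rao, C. R. and Wu, Y. (1999). Model selection with data-oriented penalty. *J. Statist. Plann. Inference* **77**, 103–117. (Technical Report 97-07, Penn State University, 1997.)

[2] Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42**, 273–325.

[3] Breiman, L. (1992). The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. *J. Amer. Statist. Assoc.* **87**, 738–754.

[4] Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* **46**, 1837–1875.

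[5] Cohen, J., Rosenfeld, E. and Kolter, J. Z. (2019). Certified adversarial robustness via randomized smoothing. *Proc. 36th International Conference on Machine Learning.*

[6] El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* **68**, 7423–7426.

[7] Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39**, 42–47.

[8] Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

[9] Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. *Bernoulli* **26**, 2605–2638.

[10] Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Statist.* **9**, 1645–1712.

[11] Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* **51**, 1261–1282.

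[12] Guo, Y., Zhu, Z. and Fan, J. (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.

[13] Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* American Mathematical Society, Providence.

[14] Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. Roy. Statist. Soc. Ser. B* **72**, 417–473.

[15] Rao, C. R. and Wu, Y. (1989). A strongly consistent procedure for model selection in a regression problem. *Biometrika* **76**, 369–374.

[16] Roy, S., Tewari, A. and Zhu, Z. (2023). Understanding best subset selection: a tale of two c(omplex)ities. arXiv:2301.06259.

[17] Salman, H. et al. (2019). Provably robust deep learning via adversarially trained smoothed classifiers. *Advances in Neural Information Processing Systems* **32**.

[18] Shen, X., Pan, W., Zhu, Y. and Zhou, H. (2013). On constrained and regularized high-dimensional regression. *Ann. Inst. Statist. Math.* **65**, 807–832.

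[19] Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes.* Springer, Heidelberg.

[20] Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* **55**, 5728–5741.

[21] Zhang, Y., Liu, W. and Yang, Y. (2026). A unified descriptive-complexity framework for model selection under correlated designs. arXiv:2608.26618.
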